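# Removable and Irremovable Exceptional Families for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exceptional-family test for the solvability of a variational inequality is built on the squared Euclidean norm. We study what is gained if, with the problem unchanged, this function may be replaced by any smooth coercive function with a single stationary point, at which the Hessian is positive definite. For problems with a bounded solution set, the test can succeed only if the topological degree is one. In dimension at least four, degree one is also sufficient, provided that the feasible set has nonempty interior, its recession cone is not a line, and the mapping is smooth and satisfies a generic nonintegrability condition far from the origin. A uniformly small perturbation of the squared distance to an interior point then removes all exceptional families. In dimension three this is false: an explicit problem on a box satisfies all the other hypotheses and has an exceptional family for every such function. We also show that the result fails for gradient mappings, and that convex functions do not suffice even for linear complementarity problems.

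**Key Words.** Variational inequalities, complementarity problems, exceptional families, topological degree, contact structures.

## 1. Introduction

Existence theorems for variational inequalities on unbounded sets are often proved by truncating the feasible set and showing that the solutions of the truncated problems do not escape. For complementarity problems, the escaping solutions were studied by Smith (Ref. 1) and by Isac, Bulavski, and Kalashnikov (Ref. 2). Zhao, Han, and Qi (Ref. 3) extended this approach to variational inequalities. They proved that every continuous problem has a solution or an exceptional family, that many classical existence conditions exclude such families, and that the two alternatives are mutually exclusive for pseudomonotone mappings.

Later work allowed other centers for the truncating balls and general closed convex sets (Refs. 4 and 5). Bianchi, Hadjisavvas, and Schaible (Ref. 6) related exceptional families to minimal coercivity conditions for quasimonotone problems. Isac and Németh (Ref. 7) characterized the absence of regular exceptional families. These works retain the Euclidean norm, although the argument does not depend on it; Eaves (Ref. 8) had already used a linear truncation. It is also well known that such tests can be derived from degree theory (Refs. 2 and 9).

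In this paper, we ask how far the method can be taken by choosing the truncating function to suit the problem. We call this function a regularizer. The mapping and the feasible set are not changed. For problems with a bounded solution set, degree one is an evident limit. We prove that this limit is attained in dimension $n\ge4$ if the recession cone is not a line and the mapping is smooth and nonintegrable far from the origin (Theorem 3.1). No monotonicity is assumed. We then show that the limit is not attained for $n=3$ (Theorem 4.1). Thus, the method has an obstruction in dimension three that the degree does not detect. To our knowledge, neither statement was known. They measure the strength of the method; solvability itself already follows from degree one.

The proofs use ideas from geometric control and contact topology. Lemma 3.2 adapts an argument of Agrachev and Caponigro (Ref. 10). The counterexample rests on the Bennequin inequality (Ref. 11). The closest geometric result known to us is that of Martínez-Aguinaga and del Pino (Ref. 12), who prove that embedded curves transverse to a bracket-generating distribution are flexible from dimension four on. Here, all trajectories of a flow must be made transverse simultaneously.

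Section 2 contains the definitions and the necessity of degree one. Section 3 proves the converse. Section 4 gives the counterexamples, and Section 5 concludes the paper.

## 2. Exceptional Families with Respect to a Regularizer

Throughout, $X\subset R^n$ is an unbounded closed convex set with nonempty interior, and $F:X\to R^n$ is continuous. A set of lower dimension can be treated in its affine hull. Smooth means $C^\infty$. We write $P_X$ for the Euclidean projection and $N_X(x)$ for the outer normal cone. The problem VI$(X,F)$ is to find $x\in X$ with $-F(x)\in N_X(x)$. Its solutions are the zeros of

$$\Phi_F(x)=x-P_X\big(P_Xx-F(P_Xx)\big).$$

If the solution set is bounded, $\deg(X,F)$ denotes the Brouwer degree of $\Phi_F$ on a large ball. It vanishes if there is no solution. It is invariant under homotopies of $F$ whose solution sets are uniformly bounded.

**Definition 2.1.** A smooth function $\varphi:R^n\to R$ is a *regularizer* for $X$ if $\varphi(x)\to\infty$ as $\|x\|\to\infty$ in $X$, the problem VI$(X,\nabla\varphi)$ has exactly one solution $\bar x$, and $\nabla^2\varphi(\bar x)$ is positive definite.

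**Definition 2.2.** A point $x\in X$ is *exceptional* with respect to $\varphi$ if

$$-F(x)-\mu\nabla\varphi(x)\in N_X(x)\qquad\text{for some }\mu>0. \tag{1}$$

An *exceptional family* is a sequence of exceptional points whose norms tend to infinity. The exceptional families of VI$(X,F)$ are *removable* if there is a regularizer with respect to which no such family exists.

For $\varphi(x)=\|x\|^2/2$, and under the Slater condition, (1) is the condition of Ref. 3, Definition 2.1, with the multipliers absorbed into the normal cone. The following standard argument extends the alternative theorem of that paper.

**Theorem 2.1.** If the exceptional families of VI$(X,F)$ are removable, then the problem has a solution. If, in addition, the solution set is bounded, then $\deg(X,F)=1$.

**Proof.** We may assume that the solution set is bounded, possibly empty. Let $\varphi$ be a regularizer without an exceptional family. For $0<\tau<1$, every solution for the mapping $(1-\tau)F+\tau\nabla\varphi$ is an exceptional point. Hence, $\deg(X,F)=\deg(X,\nabla\varphi)$.

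On a small ball about $\bar x$, every convex combination of $\nabla\varphi(x)$ and $x-\bar x$ is strongly monotone and has $\bar x$ as its only solution. Therefore, $\deg(X,\nabla\varphi)=1$. □

To state the converse, we associate with $F$ the differential form $\omega_F=\sum_iF_i\,dx_i$. Thus, $\omega_F(V)=F^TV$ for a vector field $V$.

**Definition 2.3.** A smooth 1-form $\omega$ on an open set is *nonintegrable* if it has no zeros and the set $\{\omega\wedge d\omega=0\}$ is covered by countably many submanifolds of codimension at least two. We call $F$ nonintegrable if $\omega_F$ is.

This property is preserved by diffeomorphisms and by multiplication with positive smooth functions. It fails for gradient mappings.

**Remark 2.1.** For $n\ge4$, nonintegrability is generic. The pairs consisting of a covector $u\ne0$ and a 2-form $\Theta$ with $u\wedge\Theta=0$ form a submanifold of codimension $\binom{n-1}{2}\ge3$. By the Sard theorem, if $F$ is smooth, then $F(x)+Ax+b$ is nonintegrable away from its zeros for almost every $(A,b)$.

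The same holds for $Mx+q$ whenever $M$ is nonsingular and nonsymmetric. In that case, $d\omega_F$ is a nonzero constant 2-form $\Theta$, and the space $\{u:u\wedge\Theta=0\}$ has dimension at most two.

## 3. Conditions for Removability of Exceptional Families

No exceptional family exists if, far from the origin, some vector field points out of $X$ and has a positive inner product with both $F$ and $\nabla\varphi$. We construct such a field by deforming flows inside small boxes.

In Lemmas 3.1–3.3, $m=n-1\ge3$, the set $B\subset R^m$ is an open ball, and $Q=B\times(-1,1)$ has coordinates $(y,s)$. The form $\omega$ is nonintegrable on $Q$ and satisfies $\omega(\partial_s)>0$. After division by a positive function,

$$\omega=ds+\beta_s,$$

where each $\beta_s$ is a 1-form on $B$. An *integral hypersurface* of a 1-form is a hypersurface whose tangent spaces are the kernels of that form.

**Lemma 3.1.** Let $\Gamma\subset B$ be a finite union of smooth curves. For a polynomial $g$ of degree at most two, let $\beta^g$ be the pullback of $\omega$ by $y\mapsto(y,g(y))$, defined where $|g|<1$. For almost every $g$, the zeros of $\beta^g$ are isolated and lie outside $\Gamma$, and $\beta^g$ has no integral hypersurface.

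**Proof.** Let $\mathcal P$ be the space of these polynomials. On $B\times\mathcal P$, we use the coordinates

$$y,\qquad s=g(y),\qquad a=\nabla g(y),\qquad H=\nabla^2g.$$

By the Sard theorem, a submanifold of codimension $d$ meets $B\times\{g\}$ in codimension $d$ for almost every $g$.

The equation $\beta^g(y)=0$ determines $a$ from $(y,s)$, so it has codimension $m$. Hence, the zeros are isolated for almost every $g$. The polynomials with a zero on $\Gamma$ lie in smooth images of manifolds of dimension $\dim\mathcal P+1-m$, and so form a null set.

Now let $L$ be an integral hypersurface of $\beta^g$. Put $\eta=\omega\wedge d\omega$ and $\zeta=ds-a^Tdy$. Over $L$, the forms $\omega$ and $\zeta$ are independent, since $\omega-\zeta=\beta^g\ne0$. Their common kernel is the tangent space of the graph of $g|_L$, and $d\omega$ vanishes on that space. Consequently, $\zeta\wedge\eta=0$ over $L$.

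Let $f(y,s,a)$ be a coefficient of the 4-form $\zeta\wedge\eta$. Let $T(y,s,a)$ be one of the vectors $\beta^g_ie_j-\beta^g_je_i$, which are tangent to $L$. Differentiating $f=0$ along $T$, we obtain on $L$

$$f=0,\qquad T^T(f_y+f_sa+Hf_a)=0. \tag{2}$$

Where $f_a\neq0$ and $T\ne0$, these equations define a submanifold of codimension two in $B\times\mathcal P$. Indeed, the first is independent of $H$ and has a nonzero derivative in $a$, while the second has a nonzero derivative in $H$.

At a point of $L$ with $\eta\ne0$, we can choose $f$ and $T$ in this way. The covectors $\xi$ with $\xi\wedge\eta=0$ form a space of dimension at most three that contains $\omega$. Since $\omega,dy_1,\dots,dy_m$ are $n\ge4$ independent covectors, some $dy_i\wedge\eta$ is nonzero. Thus, some coefficient has $f_a\ne0$. Some $T$ is nonzero because $\beta^g\ne0$.

By nonintegrability, the pairs $(y,g)$ with $\eta(y,g(y))=0$ also lie in countably many submanifolds of codimension at least two. Hence, $L\times\{g\}$ lies in a fixed countable union of such submanifolds. For almost every $g$, this is impossible. □

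An *isotopy field* on an open set $O\subset B$ is a smooth time-dependent vector field $Y_s$ with compact support in $O\times(-1,1)$. Its *holonomy* is the diffeomorphism obtained by integrating it from $s=-1$ to $s=1$. A diffeomorphism is *attainable* in an interval $I$ if it is the holonomy of an isotopy field supported in $B\times I$ with

$$\omega(\partial_s+Y_s)=1+\beta_s(Y_s)>0. \tag{3}$$

**Lemma 3.2.** Suppose that $\beta_{s_0}$ has no zeros and no integral hypersurface in the open set $O$. Then the holonomy of every isotopy field on $O$ is attainable in $(s_0,s_0+\delta)$ for every small $\delta>0$.

**Proof.** For simplicity of notation, let $s_0=0$. Let $\mathcal G$ be the set of diffeomorphisms attainable in $(0,\delta)$ for every small $\delta$. It has three properties.

(a) *$\mathcal G$ is closed under composition.* Attain the second factor by a field supported in $s>\delta'>0$, and attain the first factor in $(0,\delta')$.

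(b) *If $h_k\in\mathcal G$ converge in $C^1$ to a smooth diffeomorphism $h$, with supports in a fixed compact set, then $h\in\mathcal G$.* Attain $h_k$ in $(0,\delta/2)$. In $(\delta/2,\delta)$, run the straight-line isotopy from the identity to $h\circ h_k^{-1}$. Its velocity tends to zero uniformly, so (3) holds for large $k$.

(c) *If $Y$ has compact support in $O$ and $\beta_0(Y)=0$, then its flow lies in $\mathcal G$.* Choose $Z$ with $\beta_0(Z)=1$ on $O$. For small $s$, the field
$$Y^s=Y-\big(\beta_s(Y)/\beta_s(Z)\big)Z$$
is annihilated by $\beta_s$. Let $\rho$ be a bump function on $(0,1)$ with integral one. The field $\lambda^{-1}\rho(s/\lambda)Y^s$ satisfies (3), and its holonomy tends in $C^1$ to the time-one map of $Y$ as $\lambda\to0$. The remaining error is corrected as in (b).

By (a) and (c), $\mathcal G$ contains the group $\mathcal G_0$ generated by the flows in (c). We use the orbit theorem (Ref. 13): each orbit of $\mathcal G_0$ is an immersed submanifold whose tangent spaces are spanned by the fields $k_*Y$, with $k\in\mathcal G_0$ and $Y$ as in (c). These tangent spaces contain $\ker\beta_0$. Since there is no integral hypersurface, they equal $R^m$ throughout $O$.

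By a partition of unity, every field with compact support in $O$ is therefore a finite sum of fields $c\,k_*Y$, where $c$ is a smooth function. The flow of such a summand is conjugate by $k$ to the flow of $(c\circ k)Y$, so it lies in $\mathcal G_0$. The Lie–Trotter product formula converges in $C^1$ for smooth compactly supported fields. Hence, (a) and (b) put the flow of the sum in $\mathcal G$. Finally, the holonomy of an isotopy field is a $C^1$ limit of compositions of autonomous flows. □

**Lemma 3.3.** For every isotopy field $Y_s$ on $B$, there is a compactly supported diffeomorphism $\theta$ of $Q$ with $(\theta^*\omega)(\partial_s+Y_s)>0$.

**Proof.** Let $h_s$ be the isotopy generated by $Y_s$, and let $h$ be its holonomy. Choose an open ball $B'$, with closure in $B$, that contains the supports of all $Y_s$.

By Lemma 3.1, there is a polynomial $g_1$ close to $-1/2$ such that $\beta^{g_1}$ has no integral hypersurface and has a finite set $E_1$ of zeros in $\overline{B'}$. Put $\Gamma=\bigcup_sh_s(E_1)$. Choose $g_2$ close to $1/2$ in the same way, with zero set $E_2$ disjoint from $\Gamma$.

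A compactly supported diffeomorphism that changes only $s$ carries the slices $B'\times\{-1/2\}$ and $B'\times\{1/2\}$ to the graphs of $g_1$ and $g_2$. We replace $\omega$ by its pullback and normalize again. Lemma 3.2 now applies to $B'\setminus E_1$ at $s_0=-1/2$ and to $B'\setminus E_2$ at $s_0=1/2$.

Let $\chi$ be a smooth function equal to one near $\Gamma$ and to zero near $E_2$. Let $k_s$ be the isotopy generated by $\chi Y_s$, with holonomy $k$. Then $k_s$ is supported away from $E_2$. Also, $k_s=h_s$ near $E_1$, so $k_s^{-1}h_s$ is supported away from $E_1$. Hence, $k^{-1}h$ is attainable near $-1/2$ and $k$ is attainable near $1/2$.

It follows that $h$ is the holonomy of a field $Y'_s$ satisfying (3). Let $h'_s$ be its isotopy. The map

$$\theta(y,s)=(h'_sh_s^{-1}(y),s)$$

has compact support and carries $\partial_s+Y_s$ to $\partial_s+Y'_s$. □

**Lemma 3.4.** Let $n\ge4$, and let $\omega$ be nonintegrable on an open set $\Omega\subset R^n$. Let $V_\tau$, $0\le\tau\le1$, be a smooth homotopy of nowhere zero vector fields that is independent of $\tau$ outside a compact subset $C$ of $\Omega$. If $\omega(V_0)>0$, then $(\theta^*\omega)(V_1)>0$ for some compactly supported diffeomorphism $\theta$ of $\Omega$.

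**Proof.** Write $V\to V'$ if, for every nonintegrable form that is positive on $V$, some pullback by a compactly supported diffeomorphism is positive on $V'$. This relation is transitive. By Lemma 3.3, it holds if $V$ and $V'$ agree outside a compact subset of a chart $Q$ in which $V$ is a positive multiple of $\partial_s$ and $ds(V')>0$.

Fix $\tau_0$. Cover $C$ by finitely many charts $Q_j$ in which $V_{\tau_0}=\partial_s$, each extending to a larger such chart. Choose functions $\chi_j\ge0$, compactly supported in $Q_j$, with sum one on $C$. For $\tau,\tau'$ near $\tau_0$, the fields

$$U_j=V_\tau+(\chi_1+\dots+\chi_j)(V_{\tau'}-V_\tau)$$

are $C^1$ close to $V_{\tau_0}$. The flow of $U_{j-1}/ds(U_{j-1})$ from the slice $s=0$ defines a chart close to $Q_j$. It has the same coordinate $s$ and still contains the support of $\chi_j$. Thus, $U_{j-1}\to U_j$ for each $j$, and so $V_\tau\to V_{\tau'}$. By compactness of $[0,1]$, we have $V_0\to V_1$. □

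**Theorem 3.1.** Let $n\ge4$, and suppose that the recession cone $K$ of $X$ is not a line. Suppose that VI$(X,F)$ has a bounded solution set, and that $F$ is smooth and nonintegrable on $\{x\in\operatorname{int}X:\|x\|>R\}$ for some $R$. Then the following conditions are equivalent:

(C1) $\deg(X,F)=1$;

(C2) the exceptional families of VI$(X,F)$ are removable;

(C3) for every $x^0\in\operatorname{int}X$ and $\varepsilon>0$, there is a regularizer $\varphi$ without an exceptional family such that

$$\big|\varphi(x)-\|x-x^0\|^2/2\big|\le\varepsilon,\qquad\forall x\in R^n.$$

**Proof.** Clearly, (C3) implies (C2), and (C2) implies (C1) by Theorem 2.1. Assume (C1). Translate so that $x^0=0$, and enlarge $R$ so that the hypothesis on $F$ still holds and all solutions have norm less than $R$.

*Step 1. An outward field adapted to $F$.* If $x\in X$ is not a solution, then $F(x)^T(x-y)>0$ for some $y\in\operatorname{int}X$. A partition of unity gives a smooth map $y:R^n\to\operatorname{int}X$ such that $V(x)=x-y(x)$ satisfies

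$$F(x)^TV(x)>0,\qquad x\in X,\ \|x\|\ge R. \tag{4}$$

Since $y(x)$ is an interior point,

$$v^TV(x)>0,\qquad x\in\partial X,\ 0\ne v\in N_X(x). \tag{5}$$

*Step 2. Adjusting the norm near the boundary.* Let $\gamma$ be the Minkowski functional of $X$. On $\partial X$, we have $\gamma(x)=1>\gamma(y(x))$. Choose a locally finite family of smooth, compactly supported functions $\chi_j\ge0$ with sum one on $\partial X$, such that

$$\gamma(x)-\gamma(y(x))\ge3\kappa_j>0\qquad\text{on }\operatorname{supp}\chi_j.$$

Let $\gamma_j$ be a mollification of $\gamma$ with $|\gamma_j-\gamma|\le\delta_j\le\kappa_j$. By convexity, $V^T\nabla\gamma_j\ge\kappa_j$ and $x^T\nabla\gamma_j\ge\kappa_j$ on $\operatorname{supp}\chi_j$. Put

$$\varphi_0=\|x\|^2/2+\sum_jc_j\delta_j\chi_j\arctan\big((\gamma_j-1)/\delta_j\big),$$

where $c_j\kappa_j/2>1+\max_{\operatorname{supp}\chi_j}|x^TV|$. Then

$$\nabla\varphi_0=x+\sum_j\frac{c_j\chi_j\nabla\gamma_j}{1+(\gamma_j-1)^2/\delta_j^2}+e,$$

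where $e$ collects the terms containing $\nabla\chi_j$. The supports avoid the origin, so we can take the $\delta_j$ small enough that

$$|e^TV|<1,\qquad|e^Tx|\le\|x\|^2/2,\qquad\big|\varphi_0-\|x\|^2/2\big|\le\varepsilon/2.$$

On $\partial X$, the denominators above are at most two. Therefore, $V^T\nabla\varphi_0>0$ on $\partial X$, and $x^T\nabla\varphi_0>0$ for all $x\ne0$. Interpolating between $V$ and $x$ with a cutoff, we obtain a smooth field $W$ with

$$W=V\ \text{near }\partial X,\qquad W^T\nabla\varphi_0>0\ \text{for }x\ne0. \tag{6}$$

*Step 3. The fields $V$ and $W$ have the same degree.* Let $K^\circ$ be the polar cone of $K$. Write $x=p+q$ for the Moreau decomposition, with $p=P_Kx$ and $q=P_{K^\circ}x$. Since $\|p\|=\operatorname{dist}(x,K^\circ)$, the set

$$X^-=\{x\in X:\|p\|\le R\}$$

is convex and has recession cone $K\cap K^\circ=\{0\}$. Thus, it is a convex body with the origin in its interior. On $\partial X^-$, both $W$ and $x$ have a positive inner product with $\nabla\varphi_0$, so $W$ has degree one there.

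By (4) and (5), no convex combination of $F$ and $V$ has a solution of norm at least $R$. Hence, $\deg(X,V)=1$. By (5), the solutions of VI$(X,V)$ are the zeros of $V$ in $X$, and they lie in $\operatorname{int}X^-$. The projection inequality gives $V^T\Phi_V\ge\|\Phi_V\|^2>0$ on $\partial X^-$. So $V$ also has degree one on $\partial X^-$.

*Step 4. A homotopy from $V$ to $W$.* Put

$$X^+=\{x\in X:\|p\|\ge R\},\qquad\Sigma=\{x\in X:\|p\|=R\},\qquad A=X^+\cap\partial X.$$

We have $K\subset\operatorname{int}X$. Let $\gamma_p$ be the Minkowski functional of $X-p$. It is jointly continuous and is positive on $K^\circ\setminus\{0\}$. Hence,

$$p+q\mapsto p+\gamma_p(q)\,q/\|q\|,$$

extended by the identity where $q=0$, is a homeomorphism of $R^n$. It preserves $p$ and carries $X$ onto $\{\|q\|\le1\}$.

In this model, scaling $p$ identifies the pair $(X^+,A)$ with $(\Sigma,\Sigma\cap A)\times[R,\infty)$. Scaling $q$ gives a collar of $\Sigma\cap A$ in $\Sigma$. It follows that $\Sigma\cup A$ is a strong deformation retract of $X^+$. Scaling $q$ also deforms $\Sigma\setminus A$ onto $\{p\in K:\|p\|=R\}$, which is connected because $K$ is not a line.

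Thus, $V$ and $W$ have equal degrees on the sphere $\partial X^-$, and they agree near the complement of its connected open subset $\Sigma\setminus A$. By the relative Hopf theorem, they are homotopic on $\Sigma$ through nowhere zero fields, with the values on $\Sigma\cap A$ fixed. Using the deformation retraction, we obtain a homotopy $V_\tau$ of nowhere zero fields on $X^+$, from $V$ to $W$, that is fixed on $A$.

On a neighborhood of $A$, we have $V=W$ and $\|V_\tau-V\|<\|V\|$ for all $\tau$. A cutoff therefore makes the homotopy constant near $A$. Choose $R'>R$ so that $X^-$ lies in the ball of radius $R'$. By smooth approximation, we may assume that the homotopy is smooth on

$$\Omega=\{x\in\operatorname{int}X:\|x\|>R'\}.$$

*Step 5. Construction of the regularizer.* Choose radii $R'<r_0<r_1<\cdots$ with $r_{j+1}^2-r_j^2=\varepsilon/4$. For $j\ge1$, let

$$\Omega_j=\{x\in\operatorname{int}X:r_{j-1}<\|x\|<r_{j+1}\}.$$

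Let $\sigma(x)\in[0,1]$ be a smooth function of $\|x\|$ that equals zero near $r_j$ for even $j$ and one near $r_j$ for odd $j$.

For odd $j$, the homotopy $V_{\tau\sigma(x)}(x)$ is constant outside a compact subset of $\Omega_j$. By (4), Lemma 3.4 applies to $\omega_F$ on each of these disjoint sets. The resulting maps combine to a diffeomorphism $\theta_1$ of $R^n$ such that $\theta_1^*\omega_F$ is positive on $V_{\sigma(x)}(x)$ for $x\in\Omega$ with $\|x\|\ge r_0$.

Next, apply Lemma 3.4 to $\theta_1^*\omega_F$ and the homotopy $V_{\sigma+\tau(1-\sigma)}$ on each $\Omega_j$ with $j$ even. This gives $\theta_2$. For $\theta=\theta_1\circ\theta_2$, we have

$$(\theta^*\omega_F)(W)>0,\qquad x\in\operatorname{int}X,\ \|x\|\ge r_1. \tag{7}$$

The diffeomorphism $\theta$ preserves $X$ and is the identity near $\partial X$ and near the origin. It changes $\|x\|^2$ by at most $\varepsilon$.

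Put $\varphi=\varphi_0\circ\theta^{-1}$ and $U=\theta_*W$. Then $\varphi$ satisfies the bound in (C3) and equals $\|x\|^2/2$ near the origin. By (4)–(7), for $x\in X$,

$$U^Tv\ge0\ \ (v\in N_X(x)),\qquad U^T\nabla\varphi>0\ \ (x\ne0),\qquad U^TF>0\ \ (\|x\|\text{ large}).$$

The first two inequalities show that $\varphi$ is a regularizer. The three together exclude (1) for large $\|x\|$. □

## 4. Problems with Irremovable Exceptional Families

We first show that Theorem 3.1 fails for $n=3$. Denote the coordinates by $(x,t,z)$, and put

$$b(t)=\tfrac12\sin(t/4)\sin((7-t)/4).$$

This function has period $4\pi$ and satisfies $|b|\le1/2$. It is positive on $(0,7)$ and negative on $(7,4\pi)$. Let

$$D=[-1,1]\times[1,12],\qquad X=D\times[0,\infty),\qquad F=(\sin t,\ b(t)\sin x,\ \cos t)^T. \tag{8}$$

We regard $\omega=\omega_F$ as a form on $J=R\times(R/4\pi Z)\times R$. A computation gives

$$\omega=dw-p\,dt,\qquad w=x\sin t+z\cos t,\qquad p=x\cos t-z\sin t-b(t)\sin x. \tag{9}$$

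For fixed $t$, the map $(x,z)\mapsto(w,p)$ is an isometry plus a map with Lipschitz constant at most $1/2$. So $(w,p,t)$ are global coordinates, and $\omega\wedge d\omega$ never vanishes. In other words, $\ker\omega$ is a contact structure.

A curve tangent to the contact planes is called *Legendrian*. If a Legendrian circle $\Lambda$ lies on an oriented surface $S$, then $\operatorname{tw}(\Lambda,S)$ is the signed number of turns of the contact planes relative to $S$ along $\Lambda$. If $\Lambda$ bounds $S$ in the standard contact $R^3$, this number is the Thurston–Bennequin invariant $\operatorname{tb}(\Lambda)$. We use three known facts.

(F1) Every Legendrian unknot in the standard contact $R^3$ has $\operatorname{tb}\le-1$, and the value $-1$ is attained (Ref. 11).

(F2) Every Legendrian circle has a neighborhood that is contactomorphic to a neighborhood of the circle $w=p=0$ in the model (9), with the two circles corresponding (Ref. 14).

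(F3) Let $S$ be transverse to a vector field whose flow preserves the contact planes. Then $\operatorname{tw}(\Lambda,S)$ is minus one half of the number of points of $\Lambda$ at which this field lies in the contact plane. This is Kanda's formula; see Ref. 15.

We also allow $\Lambda$ to be piecewise $C^1$, with transversal corners at points where $S$ is tangent to the contact plane. Such corners can be rounded by Legendrian arcs. The two framings agree near them, so rounding does not affect the twisting.

**Lemma 4.1.** Let $S\subset J$ be the image of the cylinder $S_0=\{z=0\}$ under a compactly supported isotopy, and let $\Lambda\subset S$ be a Legendrian circle. Then $\operatorname{tw}(\Lambda,S)\le-1$ if $\Lambda$ is contractible in $S$, and $\operatorname{tw}(\Lambda,S)\le-2$ otherwise.

**Proof.** The circle $\Lambda_0=\{x=z=0\}$ is the circle $w=p=0$. The maps $(w,p,t)\mapsto(\lambda w,\lambda p,t)$ preserve the contact planes. By (F2), an arbitrarily large solid torus about $\Lambda_0$ therefore embeds in the standard contact $R^3$ so that $\Lambda_0$ becomes an unknot with $\operatorname{tb}=-1$. We take it to contain the curves and isotopies under consideration.

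If $\Lambda$ bounds a disk in $S$, then (F1) applies directly. Otherwise, $\Lambda$ framed by $S$ is isotopic to $\Lambda_0$ framed by $S_0$. The field $\partial_z$ preserves $\omega$, and $\omega(\partial_z)=\cos t$ has four zeros on $\Lambda_0$. By (F3), $\operatorname{tw}(\Lambda_0,S_0)=-2$. Hence, $\Lambda$ becomes an unknot with $\operatorname{tb}=\operatorname{tw}(\Lambda,S)+1$, and (F1) applies again. □

**Theorem 4.1.** For problem (8), the recession cone is a ray, $F$ is nonintegrable on $R^3$, the solution set is bounded, and $\deg(X,F)=1$. Nevertheless, the problem has an exceptional family with respect to every regularizer.

**Proof.** Nonintegrability follows from (9).

*Step 1. The degree.* Let $G=(\sin t,\ b(t)\sin x)^T$. Suppose that $(x,t)$ solves VI$(D,G)$ and $\cos t\le0$. Then $t\notin\{1,7,12\}$. The second component of $G$ must vanish, so $x=0$, and then $\sin t=0$. Thus,

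$$\text{the solutions of VI}(D,G)\text{ with }\cos t\le0\text{ are }(0,\pi)\text{ and }(0,3\pi). \tag{10}$$

A solution of VI$(X,F)$ with $z>0$ would need $\cos t=0$. Hence, the solutions of VI$(X,F)$ are the points $(x,t,0)$ such that $(x,t)$ solves VI$(D,G)$ and $\cos t>0$. Near these points, $\Phi_F=(\Phi_G,z)$.

The total degree of $\Phi_G$ is one, since $D$ is compact. At the two points in (10), the Jacobian determinants of $G$ are $b(\pi)>0$ and $b(3\pi)<0$. Their indices cancel, and so $\deg(X,F)=1$.

*Step 2. A surface built from a regularizer.* Suppose that $\varphi$ is a regularizer without an exceptional family. Put $X_\alpha=X\cap\{\varphi\le\alpha\}$. Choose $\alpha$ so large that $\varphi<\alpha$ on $D\times\{0\}$ and at all exceptional points.

For $\alpha_0$ slightly above $\min_X\varphi$, the set $X_{\alpha_0}$ is a convex body. Step 1 of Theorem 3.1, applied to $\nabla\varphi$, gives a field that points strictly out of $X$ and increases $\varphi$ on $X\cap\{\varphi\ge\alpha_0\}$. Its trajectories match $\partial X_{\alpha_0}$ homeomorphically with $\partial X_\alpha$. Hence, $\partial X_\alpha$ is a sphere, and the closure $\Delta$ of $\partial X_\alpha\setminus(D\times\{0\})$ is a disk.

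The boundary of $\{z\le0\}\cup X_\alpha$ in $J$ is obtained from $S_0$ by replacing $D\times\{0\}$ with $\Delta$. At each point of $\Delta$, consider the outer normals of the faces through that point. Their convex hull avoids zero, because $\varphi$ has no stationary point on the level $\alpha$. Moreover, $-F$ is not in the cone that they generate. For $z>0$, this holds because the point is neither a solution nor an exceptional point on the level $\alpha$. For $z=0$, the cone is $N_D\times R_+$, and the claim follows from (10).

Round the edges by smoothing the maxima and minima of the defining functions. The new normals are arbitrarily close to these cones. We obtain a smooth surface $S$, with outer normal $\nu$, such that

$$F\text{ is nowhere a negative multiple of }\nu\text{ on the modified disk.} \tag{11}$$

The modified disk lies in the region $|x|<2$, $1/2<t<25/2$, and $S=S_0$ elsewhere. By the Alexander theorem that smooth spheres in $R^3$ bound balls, $S$ is the image of $S_0$ under a compactly supported isotopy.

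*Step 3. The Legendrian curves on $S$.* Choose an area form $\Theta$ on $S$ that equals $dx\wedge dt$ on the unmodified part. Define a tangent field $Y$ by $\Theta(Y,\cdot)=-\omega|_S$. Its orbits are Legendrian, and its zeros are the points where $F$ is parallel to $\nu$. On the unmodified part, $Y$ is the system

$$\dot x=-b(t)\sin x,\qquad\dot t=\sin t. \tag{12}$$

We have $(\operatorname{div}Y)\Theta=-d\omega|_S$, and $\omega\wedge d\omega$ has constant sign. So, at a zero, $\operatorname{div}Y$ has the sign of $F^T\nu$, as it does for (12). After a small perturbation of $S$ that preserves (11), the zeros on the modified disk are nondegenerate. They are then sources or saddles, and they are finite in number.

Cut $S$ along $t=0$, and consider the invariant disk bounded by the lines $x=\pm\pi$, $t=0$, and $t=4\pi$. The last two lines consist of zeros and repel nearby points. By (12), the other zeros outside the modified disk are:

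- the saddles $(\pm\pi,\pi)$, whose incoming separatrices lie on $x=\pm\pi$;
- the sources $(\pm\pi,2\pi)$;
- the sinks $(\pm\pi,3\pi)$, with eigenvalues $b(3\pi)\in(-1,0)$ and $-1$.

The function $b(t)/\sin t$ is smooth at $t=0$. So an orbit leaves each point $(x,0)$, $|x|<\pi$, transversally. By the Poincaré–Bendixson theorem, its forward limit set is a single zero, is a closed orbit, or contains a simple cycle of saddle connections.

The saddles $(\pm\pi,\pi)$ cannot occur in such a cycle, since their incoming separatrices do not start at saddles. Hence, along a closed orbit or such a cycle, $F$ is never a negative multiple of $\nu$. This would give a contractible Legendrian circle with twisting zero, contrary to Lemma 4.1.

Thus, each of these orbits converges to a zero. Only finitely many orbits converge to saddles. Therefore, some orbit $\ell$ runs from a point $(x_0,0)$ to a sink $(x_1,3\pi)$, where $x_1=\pm\pi$. It arrives tangent to the $x$-direction, because the strong stable manifold lies on $x=x_1$.

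*Step 4. The contradiction.* Follow $\ell$, then the segment $x=x_1$, $3\pi\le t\le4\pi$, and then the line $t=4\pi\equiv0$ back to $x_0$. This is a noncontractible Legendrian circle $\Lambda$ on $S$ with three transversal corners.

Both $F$ and $\nu$ are normal to $\Lambda$. The angle between them is a multiple of $\pi$ exactly at the zeros of $Y$. The first two arcs have no zeros in their interiors, so this angle changes by at most $\pi$ along each. It is constant along the third arc. Hence, $\operatorname{tw}(\Lambda,S)\ge-1$, which contradicts Lemma 4.1. □

The next result shows that nonintegrability cannot be omitted from Theorem 3.1 in any dimension $n\ge4$.

**Theorem 4.2.** Let $F=\nabla f$, where $f$ is continuously differentiable near $X$. If the solution set of VI$(X,F)$ is bounded and the exceptional families are removable, then $f$ attains its infimum on $X$.

**Proof.** Let $\varphi$ be a regularizer without an exceptional family. For $\alpha>\min_X\varphi$, let $x^\alpha$ minimize $f$ on $X\cap\{\varphi\le\alpha\}$. Since $\varphi$ has no stationary point on the level $\alpha$, the multiplier of $f$ in the Fritz John conditions is positive. Thus, $x^\alpha$ is a solution or an exceptional point. All these points lie in one compact set, and every cluster point of $x^\alpha$ as $\alpha\to\infty$ minimizes $f$ on $X$. □

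For instance, $F(x)=(-x_1,-x_2,x_3,\dots,x_n)^T$ has degree one on $R^n$, but its exceptional families are not removable.

Recall that $M$ is an $R_0$-matrix if zero is the only solution of VI$(R^n_+,Mx)$. The solution set for $Mx+q$ is then bounded, and the degree does not depend on $q$ (Ref. 16).

**Corollary 4.1.** Let $n\ge4$, let $M$ be a nonsingular $R_0$-matrix, and let $q\in R^n$. The exceptional families of VI$(R^n_+,Mx+q)$ are removable if and only if one of the following conditions holds:

(C1) $M$ is nonsymmetric and has degree one;

(C2) $M$ is symmetric and strictly copositive.

**Proof.** For nonsymmetric $M$, apply Theorem 3.1 and Remark 2.1.

Let $M$ be symmetric. If the families are removable, then $M$ is copositive by Theorem 4.2. Any $x\ge0$ with $x^TMx=0$ then minimizes the quadratic form on $R^n_+$, so $x=0$ by the $R_0$ property. Conversely, strict copositivity gives $x^T(Mx+q)>0$ for large $x\ge0$, which excludes (1) for $\varphi=\|x\|^2/2$. □

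Finally, the regularizer in Theorem 3.1 cannot in general be convex, although it is uniformly close to a convex quadratic function.

**Example 4.1.** Let $X=R^4_+$ and $F(x)=Mx$, where

$$M=\begin{pmatrix}-1&1&1&1\\3&-1&2&2\\3&-2&3&6\\3&-2&6&3\end{pmatrix}.$$

The lower right block is a principal pivot transform of a well-known $Q$-matrix of Murty (Ref. 17). We have $\det M=60$, and inspection of the supports shows that $M$ is an $R_0$-matrix. For $q=(1,1,3,3)^T$, the solutions are

$$0,\qquad e_1,\qquad e_2,\qquad(0,3,1,0)^T,\qquad(0,3,0,1)^T.$$

They are strictly complementary, and the corresponding principal minors have signs $+,-,-,+,+$. So the degree is one. By Corollary 4.1, the exceptional families are removable.

Now let $G$ be any continuous mapping with $x^TG(x)>0$ for large $x\ge0$. This covers $x-x^0$ for every center $x^0$, every positive constant vector, and the gradient of every convex regularizer. We show that $-Mx-\mu G(x)\in N_X(x)$ holds with $\mu>0$ at points of arbitrarily large norm.

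Fix a large $r$. For $y\in[0,1]^3$, put

$$x=r(1,y),\qquad\mu=\frac{\max\{0,-x^TMx\}}{x^TG(x)},\qquad H=Mx+\mu G(x).$$

Direct computation gives

$$(Mx)_j\ge r\quad(j=2,3,4),\qquad x^TMx\ge r^2\big(4(y_1+y_2+y_3)-2\big). \tag{13}$$

Let $y$ solve the variational inequality for $(H_2,H_3,H_4)$ on the cube. If $\mu=0$, then (13) forces $y=0$. But then $x^TMx=-r^2$, a contradiction. So $\mu>0$ and $x^TMx<0$.

By (13), no upper bound of the cube is active. Hence, $H_j\ge0$ and $x_jH_j=0$ for $j\ge2$. The definition of $\mu$ gives $x^TH=0$, and so $H_1=0$. Therefore, $-H\in N_X(x)$, with $\|x\|\ge r$.

## 5. Conclusions

For problems with a bounded solution set, no choice of regularizer takes the exceptional-family test beyond degree one. In dimension at least four, the test reaches this limit whenever the recession cone is not a line and the mapping is smooth and nonintegrable far from the origin. Under the same hypotheses in dimension three, it can fail for every regularizer. Nonintegrability cannot be omitted, and nonconvex regularizers are needed already for a linear complementarity problem of order four. We have not characterized removability in dimensions two and three, or for sets whose recession cone is a line.
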